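# Minimax and Linear Minimax Rates of Density Estimation for $v$-Stable Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a stationary process which is $v$-stable with respect to a $\phi$-mixing sequence, with $\phi_k=O(1/k)$ and $v(m)=O(m^{-\lambda})$, and whose marginal density lies in a Hölder ball of order $s\ge1/2$. For the loss $L^p[0,1]$, $1\le p<\infty$, we find the minimax rate over all estimators and over linear estimators. Both are determined up to constants, except at certain critical values of $(\lambda,p)$, where they are determined up to $n^{o(1)}$. For independent data the two rates agree. Here they differ by a power of $n$ exactly when $p>2\max(\lambda,1)$. In that range we construct a single process on which the kernel estimator misses the minimax rate for all bandwidths at once. A clipped sum of kernel estimators attains the minimax rate, using the Hölder ball but neither $\lambda$ nor $p$.

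**AMS Classifications:** 62G07, 62G20, 62C20, 62M10.

**Keywords:** $v$-Stable Process, Near Epoch Dependence, Kernel Density Estimators, Linear Estimators, Minimax Lower Bounds.

**Short running title:** Limits of linear density estimation

## 1. Introduction

For independent observations, a kernel estimator with a suitable bandwidth is rate optimal over Hölder balls in every $L^p$ norm on an interval, $p<\infty$. Work on dependent data has therefore usually kept the estimator and weakened the assumptions. Li, Lu and Chai do this for $v$-stable processes, which include many time series that are not mixing. When $v(m)=O(m^{-\lambda})$, $\sum\phi_k^{1/2}<\infty$ and $f''$ is bounded, they obtain the uniform rate $O_p(n^{-\lambda/(3\lambda+4)})$, and hence this rate in each $L^p[0,1]$. We ask how far the $L^p$ rate can be improved. The answer for their estimator turns out to differ from the answer for arbitrary estimators.

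We first fix the terms. Let $\{z_j\}$ be a stationary sequence in a Euclidean space and $\mathcal F_j=\sigma(z_i,\,i\le j)$. Let $\phi_k$ be the least number such that $|P(B\mid\mathcal F_0)-P(B)|\le\phi_k$ a.s. for all $B\in\sigma(z_i,\,i\ge k)$. As in Bierens (1983), consider a real square integrable process
$$x_j=g(z_j,z_{j-1},\dots),\qquad x_j^{(m)}=E(x_j\mid z_j,\dots,z_{j-m+1}),\qquad v(m)=E|x_j-x_j^{(m)}|^2 .$$

**Definition 1.** Fix $\lambda,A,M,\Phi>0$ and $s\ge1/2$. The class $\mathcal P$ consists of all such processes with $\phi_k\le\Phi/k$ and $v(m)\le Am^{-\lambda}$ for $k,m\ge1$, whose marginal density satisfies $\|f\|_{C^s}\le M$.

With $d$ the largest integer below $s$, the norm $\|f\|_{C^s}$ is the sum of the suprema of $|f|,\dots,|f^{(d)}|$ and the Hölder constant of order $s-d$ of $f^{(d)}$. Since $\phi_k$ is nonincreasing, $\sum\phi_k<\infty$ implies $\phi_k=O(1/k)$. Nothing is assumed about joint densities. Write $\|\cdot\|_p$ for the norm of $L^p[0,1]$, $1\le p<\infty$. The risk of an estimator based on $x_1,\dots,x_n$ is
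$$R(\hat f)=\sup_{\mathcal P}\big(E\|\hat f-f\|_p^2\big)^{1/2}.$$

We call $\hat f$ *linear* if $\hat f(x)=\sum_{i\le n}T_i(x,x_i)$ for bounded measurable $T_i$, which may depend on $n$. The main example is
$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-x_i),\qquad K_h=h^{-1}K(\cdot/h).$$
We assume that $K$ is absolutely continuous with $K,K'\in L^1\cap L^\infty$, that $\int K=1$ and $\int|u|^s|K|<\infty$, and that $\int u^jK=0$ for integers $1\le j<s$. For $s\le2$ the triangular, Epanechnikov and Gaussian kernels qualify. Taylor's formula gives
$$\sup_x|K_h*f-f|\le c_Kh^s,\qquad c_K=M\int|u|^s|K(u)|\,du.\tag{1.1}$$
Let $[y]_\tau=\max\{-\tau,\min(y,\tau)\}$. Our nonlinear estimator is
$$\tilde f_n=f_{n,1}+\sum_{j\ge1}\big[f_{n,2^{-j}}-f_{n,2^{1-j}}\big]_{\tau_j},\qquad \tau_j=(1+2^s)c_K2^{-js}.\tag{1.2}$$

To state the results, put
$$N=n^{\min(\lambda,1)},\qquad\Lambda=\max(\lambda,1),\qquad\gamma=\max(1,2/\Lambda),$$
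$$\alpha=\min\Big\{\frac s{2s+\gamma},\ \frac{s+1/p}{2s+\gamma+1/\Lambda}\Big\},\qquad \beta=\frac s{2s+\gamma+(1/\Lambda-2/p)_+}.$$
The two terms in $\alpha$ are equal at $p_*=\Lambda(2+\gamma/s)$. We prove that
$$\inf_{\hat f}R(\hat f)\asymp N^{-\alpha},\qquad\inf_{\hat f\ \rm linear}R(\hat f)\asymp N^{-\beta}.\tag{1.3}$$
The lower bounds hold without exception. The upper bounds, attained by $\tilde f_n$ and $f_{n,h}$ respectively, carry an extra factor $n^{o(1)}$ if $\lambda\in\{1,2\}$. So does the first if $p=p_*$, and the second if $p=2\lambda>2$.

One checks that $\beta=\alpha$ for $p\le2\Lambda$ and $\beta<\alpha$ for $p>2\Lambda$. In particular, if $\lambda>2$ and $2\lambda<p<\lambda(2+1/s)$, then the independent-data rate $n^{-s/(2s+1)}$ is attainable, but not by a linear estimator.

The gap arises because dependence can concentrate the noise. At bandwidth $h$, on a set of measure $\theta\in[h,1]$, the noise can be as large as
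$$\sigma(h,\theta)=\big(Nh^\gamma\theta^{1/\Lambda}\big)^{-1/2}.\tag{1.4}$$
A linear estimator with small bias must pass this noise on. The estimator (1.2) cuts off what is too large to come from a Hölder density.

Section 2 bounds the stochastic error and Section 3 derives the rates. Section 4 contains the lower bounds. Section 5 gives a process on which no bandwidth, data-driven or not, closes the gap. Section 6 lists some values of the exponents.

We close with the related literature. For the independent case see Bretagnolle and Huber (1979). Linear estimators are known to be suboptimal over classes of spatially inhomogeneous smoothness (Nemirovski, 1985; Donoho et al., 1996). In (1.3) the smoothness is homogeneous, and the gap comes from dependence alone.

The closest $L^p$ results are those of Viennet (1997) for absolutely regular sequences and of Dedecker and Merlevède (2017) for $\tilde\beta$-dependent ones. They obtain the independent-data rate for linear estimators, for $p\ge2$, when the coefficients weighted by $k^{p-2}$ are summable. The latter paper also gives slower rates otherwise. These are upper bounds, for the $p$th moment of the loss. Gannaz and Wintenberger (2010) study wavelet thresholding under weak dependence, and Ragache and Wintenberger (2006) ask for minimax rates in a weakly dependent setting. Kernel smoothing of $v$-stable processes was developed further by Lu and Linton (2007) and Li, Lu and Linton (2012). We know of no earlier result showing that $v$-stability separates linear from nonlinear estimators.

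## 2. Stochastic Error of $f_{n,h}(x)$

Let $\mu$ be the law of $x_1$ and $\nu_n=n^{-1}\sum_{i\le n}\delta_{x_i}-\mu$. Write $|\cdot|_r$ for the norm of $L^r(\mathbb R)$ and $\|U\|_{(r)}=(E|U|_r^2)^{1/2}$. Let $W_2$ be the quadratic Wasserstein distance, and put
$$e_h(x)=h^{-1}e^{-x/h}I(x\ge0).$$
Constants $c,C>0$ do not depend on $n$, $h$, $\theta$ or the member of $\mathcal P$.

**Lemma 1.** *Let $\mu'$ be a law with finite second moment and $V=e_h*(\mu'-\mu)$. Then*
$$|V|_2^2+|V|_3^3\le Ch^{-2}W_2^2(\mu',\mu).$$

Proof. Let $G,F$ be the distribution functions of $\mu',\mu$, and $H=G-F$. Then $H(x)^2$ is the integral of $2|u-F(x)|$ over the $u$ between $F(x)$ and $G(x)$. Up to a null set of pairs $(x,u)$, this condition says that $x$ is between $F^{-1}(u)$ and $G^{-1}(u)$. Also $|u-F(x)|\le M|F^{-1}(u)-x|$. Integrating in $x$ first,
$$|H|_2^2\le M\int_0^1|G^{-1}-F^{-1}|^2du=MW_2^2(\mu',\mu).$$
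This is a one-dimensional relative of an inequality of Loeper (2006).

Since $dH\ge-M\,dx$, the negative variation of $H^3$ is at most $3M|H|_2^2$. As $H(\pm\infty)=0$, its total variation is at most $6M|H|_2^2$. Using $|a-b|^3\le4|a^3-b^3|$, we get
$$\int|H(x)-H(x-y)|^3dx\le24My|H|_2^2,\qquad y>0.$$
Finally, $V(x)=h^{-1}\int_0^\infty\{H(x)-H(x-hy)\}e^{-y}dy$, and both bounds follow from Jensen's inequality. ∎

**Lemma 2.** *For $k\ge2$, let $\mu_k$ be the conditional law of $x_k$ given $\mathcal F_0$. Then $e_h*(\mu_k-\mu)=U+V$, where a.s. $|U|_\infty\le C/(kh)$ and $|U|_2^2\le C/(k^2h)$, and*
$$E\big(|V|_2^2+|V|_3^3\big)\le Ck^{-\lambda}h^{-2}.$$

Proof. Let $m=\lfloor k/2\rfloor$. The conditional law of $x_k^{(m)}$ given $\mathcal F_0$ is a.s. within total variation distance $\phi_m$ of its law. By maximal coupling (Berbee, 1979), an enlarged space carries a copy $y$ of $x_k^{(m)}$, independent of $\mathcal F_0$, with $P(y\ne x_k^{(m)}\mid\mathcal F_0)\le\phi_m$.

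Using $y$ and a new uniform variable, construct $x^*$ so that $(x^*,y)$ has the law of $(x_k,x_k^{(m)})$. Then $x^*$ is independent of $\mathcal F_0$. Let $\mu'$ be the conditional law of $x'=x_k-x_k^{(m)}+y$ given $\mathcal F_0$. It is within distance $\phi_m$ of $\mu_k$, and
$$EW_2^2(\mu',\mu)\le E|x'-x^*|^2\le4v(m).$$
Take $U=e_h*(\mu_k-\mu')$ and $V=e_h*(\mu'-\mu)$, and apply Lemma 1. ∎

We use the following consequence of the UMD property of $L^r$ and the Kahane–Khintchine inequality (Hytönen et al., 2016, Chapter 4). If $1<r<\infty$ and $d_b$ are martingale differences with values in $L^r(\mathbb R)$, then
$$\Big\|\sum_b d_b\Big\|_{(r)}\le C_r\Big\|\Big(\sum_b d_b^2\Big)^{1/2}\Big\|_{(r)}.\tag{2.1}$$

The next lemma is the main estimate. For $\lambda>1$ it is a bound of weak type $2\lambda$.

**Lemma 3.** *Let $K$ be absolutely continuous with $K,K'\in L^1\cap L^\infty$, and let $\lambda\notin\{1,2\}$. If $\lambda<1$, put $r_1=r_2=2$. If $\lambda>1$, fix $r_1<2\lambda<r_2$ sufficiently close to $2\lambda$. Suppose that $0<h\le\theta\le1$ and $\sigma(h,h)\le1$. Then $K_h*\nu_n=\xi_1+\xi_2$, where*
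$$\|\xi_j\|_{(r)}\le C\sigma(h,\theta)\,\theta^{1/r_j}h^{1/r-1/r_j}\qquad(r\ge r_j,\ j=1,2).\tag{2.2}$$
*In particular, taking $\theta=h$,*
$$\|K_h*\nu_n\|_{(p)}\le C\sigma(h,h)h^{1/p}\qquad(p>2\Lambda).\tag{2.3}$$

Proof. We have $K_h=(K+K')_h*e_h$. By Young's inequality it suffices to decompose $e_h*\nu_n$ and prove (2.2) for $r=r_j$.

*Step 1: decomposition by lags.* We use dyadic conditioning, as in the theory of mixingales (McLeish, 1975; Peligrad, Utev and Wu, 2007). Put $t_0(i)=i$ and $t_l(i)=2^l(\lceil i/2^l\rceil-2)$ for $l\ge1$. Thus $2^l<i-t_l(i)\le2^{l+1}$ for $l\ge1$, and $t_l(i)$ decreases in $l$.

Let $\mu_{l,i}$ be the conditional law of $x_i$ given $\mathcal F_{t_l(i)}$. With $l_*=\lceil\log_2n\rceil$, set $Z_{l,i}=e_h*(\mu_{l,i}-\mu)$ for $0\le l\le l_*$, and $Z_{l_*+1,i}=0$. Define
$$D_l=\frac1n\sum_{i\le n}(Z_{l,i}-Z_{l+1,i}),\qquad G_l=\frac1n\Big(2^l\sum_{i\le n}Z_{l,i}^2\Big)^{1/2}.$$
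Then $e_h*\nu_n=\sum_{l\le l_*}D_l$.

For $l<l_*$, group the terms of $D_l$ by the value $b$ of $\lceil i/2^{l+1}\rceil$. The $b$th group sum is $\mathcal F_{2^{l+1}b}$-measurable and has conditional mean zero given $\mathcal F_{2^{l+1}(b-2)}$. Apply (2.1) to odd and even $b$ separately, and the Cauchy–Schwarz inequality within groups. This gives
$$\|D_l\|_{(r)}\le C\big(\|G_l\|_{(r)}+\|G_{l+1}\|_{(r)}\big).\tag{2.4}$$
It also holds for $l=l_*$, since $|D_{l_*}|\le G_{l_*}$.

*Step 2: the square functions.* Put
$$B=1+\max_l\Big|\frac1n\sum_i|Z_{l,i}|\Big|_\infty,\qquad\bar B=EB.$$
Since $|Z_{l,i}|\le1/h$, we have $\bar B<\infty$.

Fix $l$ and let $L=2^l$. Write $Z_{l,i}=U_i+V_i$ as in Lemma 2, with $V_i=0$ if $l=0$. Then $T=n^{-1}\sum_i(|V_i|_2^2+|V_i|_3^3)$ satisfies $ET\le CL^{-\lambda}h^{-2}$. Split $n^{-1}\sum_iZ_{l,i}^2=Q'+Q''$ pointwise, where $Q'$ collects the terms with $|U_i|\ge|V_i|$. In $Q'$ we have $|Z_{l,i}|\le2|U_i|$, so
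$$|Q'|_\infty\le CB/(Lh),\qquad|Q'|_1\le C/(L^2h).$$
In $Q''$ we have $|Z_{l,i}|\le2|V_i|$. Using $(\sum a_i^2)^2\le\sum|a_i|\sum|a_i|^3$ for the middle bound,
$$|Q''|_1\le4T,\qquad|Q''|_2^2\le8BT,\qquad|Q''|_\infty\le B/h.$$
Interpolation gives, for $r\ge2$,
$$|Q'^{1/2}|_r\le CB^{1/2-1/r}(Lh)^{-1/2}L^{-1/r},\qquad|Q''^{1/2}|_r\le CB^{1/2-1/r}T^{1/r}h^{-(1/2-2/r)_+}.$$
Now $G_l^2=(L/n)(Q'+Q'')$ and $E(B^{1-2/r}T^{2/r})\le\bar B^{1-2/r}(ET)^{2/r}$. Hence
$$\|G_l\|_{(r)}\le C\bar B^{1/2-1/r}n^{-1/2}\Big\{h^{-1/2}L^{-1/r}+L^{1/2-\lambda/r}h^{-\max(1/2,\,2/r)}\Big\}.\tag{2.5}$$

*Step 3: summation.* If $\lambda<1$, take $r=2$ and sum over $l\le l_*$. This yields
$$\|e_h*\nu_n\|_{(2)}\le Cn^{-\lambda/2}h^{-1}=C\sigma(h,\theta)\theta^{1/2},$$
which proves the lemma in this case.

Let $\lambda>1$. We require that $r_1\ge\max(2,2\lambda-2)$, and that $r_1,r_2$ lie on the same side of $4$ as $2\lambda$. Put $L_0=(\theta h^2)^{-1/\lambda}$ if $\lambda<2$, and $L_0=\theta^{-1/\lambda}$ if $\lambda>2$. Let $I_1$ be the set of levels with $2^l>L_0$ and $I_2$ the set of the others. On $I_j$ use $r=r_j$.

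Apart from the power of $\bar B$, the second terms in (2.5) form geometric series. Their sums are of the order of the value at $L=L_0$, which is $\sigma(h,\theta)\theta^{1/r_j}$. The first terms sum to at most $C(nh)^{-1/2}$ on $I_2$ and $C(nh)^{-1/2}\theta^{1/(\lambda r_1)}$ on $I_1$. These are of no larger order, because $(nh)^{-1/2}\le\sigma(h,1)$, $r_2>2\lambda$ and $r_1\ge2\lambda-2$. By (2.4),
$$\sum_{l\in I_j}\|D_l\|_{(r_j)}\le C\bar B^{1/2}\sigma(h,\theta)\theta^{1/r_j}.\tag{2.6}$$

*Step 4: $\bar B$ is bounded.* Let $u=e_h*n^{-1}\sum_i\mu_{l,i}$. Then
$$\frac1n\sum_i|Z_{l,i}|\le u+M,\qquad u=e_h*\mu+\sum_{l'\ge l}D_{l'}.$$
Also $u(x+y)\ge e^{-1}u(x)$ for $0\le y\le h$, so $u(x)\le e\,h^{-1}\int_x^{x+h}u$. Hölder's inequality now gives
$$B\le C+C\sum_{j=1}^2\sum_{l\in I_j}h^{-1/r_j}|D_l|_{r_j}.$$
Use this with the partition belonging to $\theta=h$. By (2.6),
$$\bar B\le C+C\bar B^{1/2}\sigma(h,h)\le C+C\bar B^{1/2}.$$
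Thus $\bar B\le C$, and (2.6) is the required bound for $\sum_{l\in I_j}D_l$. ∎

## 3. Convergence Rates of $f_{n,h}(x)$ and $\tilde f_n(x)$

**Theorem 1.** *Let $\lambda\notin\{1,2\}$, and if $\lambda>1$ let $p\ne2\lambda$. For $h=N^{-\beta/s}$,*
$$R(f_{n,h})\le CN^{-\beta}.$$

Proof. Since $s/\beta\ge2s+\gamma\ge\gamma+1/\Lambda$, we have $\sigma(h,h)\le1$. The bias is at most $c_Kh^s$. If $p>2\Lambda$, then (2.3) bounds the stochastic error by $C\sigma(h,h)h^{1/p}=Ch^s$. Otherwise we may take $r_1\ge p$ and $\theta=1$ in Lemma 3. As $\|\cdot\|_p\le|\cdot|_{r_j}$, the stochastic error is then at most $C\sigma(h,1)=Ch^s$. ∎

**Theorem 2.** *Let $\lambda\notin\{1,2\}$. Then $R(\tilde f_n)\le CN^{-\alpha}$ if $p\ne p_*$, and $R(\tilde f_n)\le CN^{-\alpha}\log n$ if $p=p_*$.*

Proof. The exponent $\alpha$ is constant for $p\le p_*$, and $p_*>2\Lambda$. We may therefore assume $p>2\Lambda$ and take $r_1,r_2\le p$.

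By (1.1), $f=K_1*f+\sum_{j\ge1}\Delta_j$, where $\Delta_j=K_{2^{-j}}*f-K_{2^{1-j}}*f$ and $|\Delta_j|\le\tau_j$. Clipping is a contraction and leaves $\Delta_j$ unchanged. Therefore
$$|\tilde f_n-f|\le|K_1*\nu_n|+C\sum_{h=1,\frac12,\frac14,\dots}\min\{|K_h*\nu_n|,h^s\}.\tag{3.1}$$
Let $\mathcal E(h)$ be the root mean square of the $L^p[0,1]$ norm of the summand. Put
$$h_0=N^{-1/(2s+\gamma)},\qquad h_1=N^{-1/(2s+\gamma+1/\Lambda)},$$
so that $N^{-\alpha}=\max(h_0^s,h_1^{s+1/p})$. Lemma 3 applies for $h\ge h_0$, because $2s\ge1/\Lambda$.

For $h<h_0$ we use $\mathcal E(h)\le h^s$. These terms sum to at most $Ch_0^s$.

For $h>h_1$ we use (2.3). These terms, together with the first term of (3.1), sum to at most $C\sigma(h_1,h_1)h_1^{1/p}=Ch_1^{s+1/p}$.

For $h_0\le h\le h_1$, take $\theta=(Nh^{2s+\gamma})^{-\Lambda}$. Then $h\le\theta\le1$ and $\sigma(h,\theta)=h^s$. We have
$$\|\min(|\xi_j|,h^s)\|_p\le h^{s(1-r_j/p)}|\xi_j|_{r_j}^{r_j/p}.$$
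So (2.2) and Jensen's inequality give
$$\mathcal E(h)\le Ch^s\theta^{1/p}=CN^{-\Lambda/p}h^{s(1-p_*/p)}.$$
This bound equals $Ch_0^s$ at $h_0$ and $Ch_1^{s+1/p}$ at $h_1$. If $p\ne p_*$ the sum is geometric. If $p=p_*$ it has $O(\log n)$ equal terms. ∎

**Remark 1.** The class $\mathcal P$ grows when $\lambda$ decreases, and the exponents of $n$ in (1.3) are continuous in $\lambda$. Applying the theorems with a slightly smaller $\lambda$ gives, in all the excluded cases, $\inf_hR(f_{n,h})\le N^{-\beta}n^{o(1)}$ and $R(\tilde f_n)\le N^{-\alpha}n^{o(1)}$.

## 4. Lower Bounds

Fix a compactly supported $C^\infty$ density $f_0$, equal to a positive constant on $[0,1]$, with $\|f_0\|_{C^s}\le M/2$. Fix also a nonzero $C^\infty$ function $\varphi$ supported in $[0,1]$, with $0\le\varphi\le1$. For a large integer $1/h$ and integers $0\le a<1/h$, put
$$\begin{aligned}\psi_a(x)&=\varphi(x/h-a),& w_a&=\psi_a-h\varphi&&\text{if }\lambda>2,\\ \psi_a(x)&=\varphi'(x/h-a),& w_a&=\psi_a&&\text{if }\lambda\le2.\end{aligned}$$
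Then $\int w_a=0$. With $1/p+1/p'=1$ and any $|\epsilon_a|\le1$,
$$\langle w_a,\psi_a\rangle\ge c_1h,\qquad\|\psi_a\|_{p'}\le Ch^{1-1/p},\qquad\Big\|\sum_a\epsilon_aw_a\Big\|_{C^s}\le Ch^{-s}.\tag{4.1}$$
Below, $\kappa>0$ is a sufficiently small constant.

**Lemma 4.** *Let $(w,\theta)=(w_a,h)$ for some $a$. If $\lambda\le2$, we also allow $(w,\theta)=(\sum_aw_a,1)$. Suppose that $\sigma=\sigma(h,\theta)\le1$. Then there are two processes, built on independent $z_j$, with $v(m)\le Am^{-\lambda}$ and marginal densities*
$$f_0\qquad\text{and}\qquad f_0+\tfrac14\kappa\sigma w,$$
*such that the laws $P_0,P_1$ of their samples of size $n$ satisfy $\chi^2(P_1,P_0)\le1/3$.*

Proof. We use a slowly refreshed hidden chain, in the spirit of the examples of Doukhan, Massart and Rio (1994). Choose parameters as follows.

| | $\pi$ | $L$ | $\rho$ |
|---|---|---|---|
| $\lambda>2$ | $h$ | $h^{-1/\lambda}$ | $1$ |
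| $1\le\lambda\le2$ | $1/2$ | $(\theta h^2)^{-1/\lambda}$ | $1$ |
| $\lambda<1$ | $1/2$ | $n$ | $\sigma$ |

In all cases $1\le L\le n$, and
$$\tfrac12\le(\sigma/\rho)^2\pi n/L\le1.\tag{4.2}$$
Put $u=\kappa\rho w$, and $g_\eta=f_0+(\eta/\pi-1)u$ for $\eta=0,1$. For small $\kappa$ these are densities, bounded below on $[0,1]$. Let $G_\eta$ be their distribution functions.

Let $\eta_i$ be the following stationary chain. At each time, with probability $1/L$, it is refreshed by an independent Bernoulli variable of mean $\pi(1+t)$. Otherwise it keeps its value. With independent uniform variables $U_i$, put $x_i=G_{\eta_i}^{-1}(U_i)$. The vector $z_i$ consists of the refresh indicator, the proposed value and $U_i$. The marginal density is $f_0+tu$. We take $t=0$ for $P_0$ and $t=\sigma/(4\rho)\le1/4$ for $P_1$.

If the last $m$ steps contain a refresh, they determine $x_i$. Otherwise approximate $x_i$ by $G_0^{-1}(U_i)$. This gives
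$$v(m)\le2\pi e^{-m/L}W_2^2(g_0,g_1)\le C\pi L^\lambda W_2^2(g_0,g_1)\,m^{-\lambda}.$$
If $\lambda>2$, the two densities agree outside $[0,1]$, so $W_2^2\le\frac12|g_1-g_0|_1\le\kappa$. Also $\pi L^\lambda=1$. If $\lambda\le2$, the two quantile functions differ by at most $C\kappa\rho h$, and only on a set of measure at most $C\theta$. Hence $W_2^2\le C\kappa^2\rho^2h^2\theta=C\kappa^2L^{-\lambda}$. In both cases $v(m)\le Am^{-\lambda}$ for small $\kappa$.

The sample is a function of the $U_i$, the refresh times, and $1+\mathrm{Bin}(n-1,1/L)$ Bernoulli values. Only the law of these values depends on $t$, and each has $\chi^2$ divergence at most $2\pi t^2$. By data processing and (4.2),
$$1+\chi^2(P_1,P_0)\le\exp\{2\pi t^2(1+n/L)\}\le e^{1/4}<4/3.\qquad∎$$

**Theorem 3.** *For all $\lambda>0$, all $1\le p<\infty$ and all large $n$, every estimator satisfies $R(\hat f)\ge cN^{-\alpha}$.*

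Proof. In Lemma 4, let $1/h$ be the largest integer with $\sigma(h,\theta)\le h^s$. Then $\sigma(h,\theta)\asymp h^s$, and by (4.1) both processes belong to $\mathcal P$. Their densities are at $L^p$ distance at least $ch^s\theta^{1/p}$, and $P_0,P_1$ are at total variation distance less than $1/3$. Le Cam's two-point argument gives
$$R(\hat f)\ge ch^s\theta^{1/p}.$$
The choice $\theta=h$ yields the second exponent in $\alpha$. For $\lambda\le2$, the choice $\theta=1$ yields the first. For $\lambda>2$, the first exponent gives the classical bound $cn^{-s/(2s+1)}$, valid in $L^1[0,1]$ already for independent samples (Bretagnolle and Huber, 1979). Such samples belong to $\mathcal P$. ∎

**Theorem 4.** *For all $\lambda>0$, all $1\le p<\infty$ and all large $n$, every linear estimator satisfies $R(\hat f)\ge cN^{-\beta}$.*

Proof. By Theorem 3 we may assume $p>2\Lambda$. Choose an integer $1/h\asymp N^{\beta/s}$. Then $\sigma(h,h)\asymp h^{s-1/p}\to0$.

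Under any stationary process with marginal density $f$, we have $E\hat f=\mathcal Tf$, where
$$\mathcal Tf(x)=\sum_i\int T_i(x,y)f(y)\,dy.$$
Write $R=R(\hat f)$. For any signs $\epsilon_a$, independent samples from $f_0$ and from $f_0+\kappa h^s\sum\epsilon_aw_a$ belong to $\mathcal P$. The bias is at most $R$ in each case, so
$$\Big\|(\mathcal T-I)\sum_a\epsilon_aw_a\Big\|_p\le CRh^{-s}.$$
Integrate against the bounded function $\sum\epsilon_a\psi_a$ and average over the signs. By (4.1),
$$\sum_a\langle\mathcal Tw_a,\psi_a\rangle\ge c_1-CRh^{-s}.$$
Thus either $R\ge ch^s$, and we are done, or $\langle\mathcal Tw_a,\psi_a\rangle\ge c_1h/2$ for some $a$.

In the second case, apply Lemma 4 to this $w_a$, and let $Y=\langle\hat f-f_0,\psi_a\rangle$. The first process belongs to $\mathcal P$. The second need not, but by linearity
$$E_1Y-E_0Y=\tfrac14\kappa\sigma(h,h)\langle\mathcal Tw_a,\psi_a\rangle\ge c\,\sigma(h,h)h.$$
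On the other hand, the Hammersley–Chapman–Robbins inequality and (4.1) give
$$|E_1Y-E_0Y|\le\{\chi^2(P_1,P_0)\,E_0Y^2\}^{1/2}\le CRh^{1-1/p}.$$
Hence $R\ge c\,\sigma(h,h)h^{1/p}\asymp h^s\asymp N^{-\beta}$. ∎

Theorems 1–4 and Remark 1 prove (1.3).

**Remark 2.** For $\lambda\le2$, the processes used here have $k$-dimensional densities bounded by $C^k$ for all $k$. Adding the customary bound on joint densities, with a sufficiently large constant, therefore leaves (1.3) unchanged. For $\lambda>2$ our examples do not have uniformly bounded joint densities, and we make no claim about that smaller class.

## 5. A Process on Which Every Bandwidth Fails

Theorem 4 does not cover data-driven bandwidths, and its processes change with $n$. For kernel estimators we can remove both restrictions.

**Theorem 5.** *Let $2\Lambda<p<\infty$. There is one process in $\mathcal P$, built on independent $z_j$, such that for every kernel as in Section 1 and every $\epsilon>0$,*
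$$P\Big(\inf_{h>0}\|f_{n,h}-f\|_p\ge N^{-\beta}n^{-\epsilon}\Big)\to1.$$
*For the same process, $\|\tilde f_n-f\|_p=O_p(N^{-\alpha}n^\epsilon)$, where $\alpha>\beta$.*

Proof. The last assertion follows from Theorem 2 and Remark 1.

*Construction.* For $k\ge k_0$, let $x^{[k]}$ be the first process of Lemma 4 for sample size $2^k$, with $a=0$ and with the bandwidth $h_k$ used in Theorem 4. Denote its parameters by $\sigma_k,\pi_k,L_k,\rho_k,u_k$. Thus $\sigma_k\asymp h_k^{s-1/p}$. Let $x^{[0]}$ be an independent sequence with density
$$f_*=f_0+\kappa\varphi\,(S-\bar S),\qquad S(x)=\sum_{j\ge1}j^{-2}2^{-js}\cos(2^jx),\qquad\bar S=\frac{\int\varphi S}{\int\varphi}.$$
Take all these processes independent. Independently at each time $i$, let $x_i$ equal $x_i^{[0]}$ with probability $1/2$, and $x_i^{[k]}$ with probability $q_k\propto k^{-2}$.

The marginal density is $f=(f_0+f_*)/2$. The coefficient $v(m)$ is at most the corresponding average of those of the components. The countably many inputs at time $i$ can be coded as one real $z_i$. So the process belongs to $\mathcal P$.

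Fix a small $\epsilon>0$. Given $n$, choose $k$ with $n^{1-\epsilon}\le2^k<2n^{1-\epsilon}$. Put $H=h_k$, and let $\psi$ be the function $\psi_0$ at this bandwidth. Then $H^s\ge cN^{-\beta}$.

We shall use the Laplace kernel $J(x)=e^{-|x|}/2$, for which
$$\nu_n(g)=\langle J_y*\nu_n,\ g-y^2g''\rangle,\qquad y>0.\tag{5.1}$$
Lemma 3 applies to $J$ at the bandwidths below, since $s>1/p$ and $\epsilon$ is small. If $\lambda\in\{1,2\}$, we apply it with a slightly smaller $\lambda$, at the cost of a factor $n^{\epsilon/2}$.

*Step 1: the noise.* We show that
$$P\big(|\nu_n(\psi)|\ge n^{-\epsilon}\sigma_kH\big)\to1.\tag{5.2}$$
Given all the hidden chains, the $x_i$ are independent. So $\nu_n(\psi)$ differs by $O_p(\sqrt{H/n})$ from its conditional mean
$$\sum_lq_l(\bar\eta_l/\pi_l-1)\langle u_l,\psi\rangle,\tag{5.3}$$
where $\bar\eta_l$ is the average of the $l$th chain over $1,\dots,n$. This difference is $o_p(n^{-\epsilon}\sigma_kH)$, because $\sigma_k^2\ge(nH^{1+1/\Lambda})^{-1}$.

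The terms of (5.3) are independent. Consider the $k$th. By (4.2), $\pi_kn/L_k\to\infty$. Given the refresh times, $n\bar\eta_k$ is a sum of independent Bernoulli variables weighted by the run lengths. With probability tending to one, at least $cn/L_k$ runs have length at least $L_k/2$.

The Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2) bounds the concentration function of a sum of independent $Y_j$, at a given length, by $C\{\sum_j(1-Q_j)\}^{-1/2}$. Here $Q_j$ is the concentration function of $Y_j$ at the same length. Thus each interval of length $L_k/4$ has conditional probability at most $C(\pi_kn/L_k)^{-1/2}$. Consequently $n\bar\eta_k$ falls in any given interval of length $o((\pi_knL_k)^{1/2})$ with probability $o(1)$, uniformly in its position.

Now $\langle u_k,\psi\rangle\asymp\rho_kH$. By (4.2), an interval of length $4n^{-\epsilon}\sigma_kH$ for the $k$th term corresponds to an interval of length $O(k^2n^{-\epsilon/2}(\pi_knL_k)^{1/2})$ for $n\bar\eta_k$. Conditioning on the other terms proves (5.2).

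*Step 2: $h\le Hn^{-4\epsilon}$.* Let $\check K(x)=K(-x)$ and $g=\check K_h*\psi-\psi$. Then
$$\langle f_{n,h}-f,\psi\rangle=\nu_n(\psi)+\nu_n(g)+\langle K_h*f-f,\psi\rangle.$$
Since $\int|u|^{1/2}|K|<\infty$, we have $|g-H^2g''|_{p'}\le C(h/H)^{1/2}H^{1-1/p}$. By (5.1) and (2.3), $\nu_n(g)=O_p(n^{-3\epsilon/2}\sigma_kH)$ uniformly in these $h$. The last term is at most $CH^{s+1}\le CH^{1/p}\sigma_kH$.

Both are negligible compared with the bound in (5.2). By (4.1), with probability tending to one and for all these $h$,
$$\|f_{n,h}-f\|_p\ge cn^{-\epsilon}\sigma_kH^{1/p}\ge cn^{-\epsilon}H^s.$$

*Step 3: $h>Hn^{-4\epsilon}$.* Choose $\omega=2^j\asymp n^{5\epsilon}/H$, and let $\zeta(x)=\varphi(x)e^{i\omega x}$. The Fourier transforms of $f_0\varphi$ and $\varphi^2$ decay faster than any power. So only the $j$th term of $S$ contributes appreciably to $\int f\zeta$, and
$$\Big|\int f\zeta\Big|\ge cj^{-2}\omega^{-s}.\tag{5.4}$$
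Put $g=\check K_h*\zeta$, so that $\int f_{n,h}\zeta=\mu(g)+\nu_n(g)$.

The Fourier transform of $f$ is $O((1+|t|)^{-s})$. That of $K_h$ is bounded, and for $|t|\ge\omega/2$ it is $O(1/|ht|)=O(n^{-\epsilon})$. That of $\zeta$ is integrable uniformly in $\omega$, and is $O(\omega^{-s-2})$ for $|t|<\omega/2$. Parseval's identity gives $|\mu(g)|\le Cn^{-\epsilon}\omega^{-s}$.

Next, $g-\omega^{-2}g''$ is bounded in every $L^r$, uniformly in $h$ and $\omega$. By (5.1) with $y=1/\omega$ and Lemma 3 with $\theta=1$,
$$\sup_h|\nu_n(g)|=O_p\big(n^{\epsilon/2}\sigma(1/\omega,1)\big).$$
We have $\sigma(H,1)\le CH^{s+1/(2\Lambda)-1/p}$ and $p>2\Lambda$. So for small $\epsilon$ the last display is $O_p(n^{-\epsilon}\omega^{-s})$. Comparing with (5.4), with probability tending to one and for all these $h$,
$$\|f_{n,h}-f\|_p\ge cj^{-2}\omega^{-s}\ge c(\log n)^{-2}n^{-5s\epsilon}H^s.$$
Since $H^s\ge cN^{-\beta}$ and $\epsilon$ is arbitrarily small, Steps 2 and 3 prove the theorem. ∎

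## 6. Numerical Example

Take $s=2$, the smoothness considered by Li, Lu and Chai. The table gives the exponent $r$ in the rate $n^{-r}$. The third column is the one implied by their uniform bound. The last two are exact, by (1.3).

| $\lambda$ | $p$ | Li, Lu and Chai | best linear estimator | best estimator |
|---|---|---|---|---|
| $1/2$ | $4$ | $1/11$ | $2/13$ | $9/56$ |
| $3/2$ | $6$ | $3/17$ | $6/17$ | $13/36$ |
| $3$ | $4$ | $3/13$ | $2/5$ | $2/5$ |
| $3$ | $7$ | $3/13$ | $21/53$ | $2/5$ |
| $3$ | $12$ | $3/13$ | $12/31$ | $25/64$ |

For $s=2$, most of the possible improvement is available to the kernel estimator itself, and the remaining gap is small. It can be wider for rougher densities. For $s=1/2$, $\lambda=3/2$ and $p=6$, the two exponents are $3/16$ and $3/14$.

## References

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Mathematisch Centrum, Amsterdam.

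Bierens, H. J. (1983). Uniform consistency of kernel estimators of a regression function under generalized conditions. *J. Amer. Statist. Assoc.*, **78**, 699–707.

Bretagnolle, J. and Huber, C. (1979). Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete*, **47**, 119–137.

Dedecker, J. and Merlevède, F. (2017). Density estimation for $\tilde\beta$-dependent sequences. *Electron. J. Statist.*, **11**, 981–1021.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.*, **24**, 508–539.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.*, **30**, 63–82.

Gannaz, I. and Wintenberger, O. (2010). Adaptive density estimation under weak dependence. *ESAIM Probab. Statist.*, **14**, 151–172.

Hytönen, T., van Neerven, J., Veraar, M. and Weis, L. (2016). *Analysis in Banach Spaces, Volume I.* Springer, Cham.

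Li, D., Lu, Z. and Linton, O. (2012). Local linear fitting under near epoch dependence: uniform consistency with convergence rates. *Econometric Theory*, **28**, 935–958.

Li, Z.-Y., Lu, Z. and Chai, G.-X. Nonparametric estimation of density function for sample process under mixing condition. Manuscript.

Loeper, G. (2006). Uniqueness of the solution to the Vlasov–Poisson system with bounded density. *J. Math. Pures Appl.*, **86**, 68–79.

Lu, Z. and Linton, O. (2007). Local linear fitting under near epoch dependence. *Econometric Theory*, **23**, 37–70.

McLeish, D. L. (1975). A maximal inequality and dependent strong laws. *Ann. Probab.*, **3**, 829–839.

Nemirovski, A. S. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.*, **23**, 1–11.

Peligrad, M., Utev, S. and Wu, W. B. (2007). A maximal $L_p$-inequality for stationary sequences and its applications. *Proc. Amer. Math. Soc.*, **135**, 541–550.

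Petrov, V. V. (1995). *Limit Theorems of Probability Theory.* Oxford University Press.

Ragache, N. and Wintenberger, O. (2006). Convergence rates for density estimators of weakly dependent time series. arXiv:math/0603254.

Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. *Probab. Theory Related Fields*, **107**, 467–492.
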